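# Sparse PCA: All Low-Degree Polynomials Are Fragile

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Orsi, Kothari, Novikov and Steurer showed that semidefinite programs for sparse PCA withstand small entry-wise perturbations of the data, while three standard thresholding algorithms do not. We determine how much of this resilience can be achieved by *any* method based on low-degree polynomials. The class includes polynomial threshold tests, normalized polynomial estimators, power iteration on polynomial matrices, and selection of coordinates by polynomial scores.

Consider $n$ samples, sparsity $k\le d^{1-\Omega(1)}$, signal strength $\beta\ge1$, and perturbations of the size that semidefinite programs tolerate. Up to polylogarithmic factors, the threshold for polynomials of polylogarithmic degree is $\beta=k/\sqrt n$ when the perturbation is independent of the data. It is $\beta=k$ when the perturbation may depend on the noise. Polynomially below these thresholds, the lower bounds extend to polynomial degree.

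In particular, we give an explicit random instance on which the basic SDP detects and recovers the sparse vector, although adding the signal changes any given polynomial of degree $d^{0.001}$ by only a factor $1\pm o(1)$, with high probability.

## 1 Introduction

*Sparse principal component analysis* asks for a direction with few non-zero coordinates along which a data set has large variance. Its fast algorithms are mostly spectral, and its robust algorithms rely on semidefinite programming. We prove that a large class of spectral and polynomial methods cannot be made robust.

**Spiked covariance model.** We observe $n$ samples from $N(0,\mathrm{Id}_d+\beta v_0v_0^\top)$, where $v_0$ is a $k$-sparse unit vector. Stacked as rows, they form the matrix $W+\sqrt\beta\,u_0v_0^\top$, with $W$ and $u_0$ standard Gaussian. Up to logarithmic factors, diagonal thresholding finds $v_0$ when $\beta\gtrsim k/\sqrt n$ [JL09], and SVD with thresholding finds it when $\beta\gtrsim\sqrt{d/n}+k/n$. In this model, low-degree polynomials match the best known efficient tests [DKWB19, dKNS20].

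**Entry-wise perturbations.** In [dKNS20], an adversary adds a matrix $E$ to the data. For $\beta\ge1$, its entries may be as large as
$$\varepsilon=c\sqrt{\beta/k}$$
for a small constant $c$. We call this the *standard budget*. The basic SDP tolerates it whenever $\beta\gtrsim\min\{k\sqrt{\log(d)/n},\,1+d/n\}$ [dKNS20, Theorem 1.4], and sum-of-squares relaxations go further [dKNS20, DHPT25].

In contrast, SVD with thresholding, diagonal thresholding and covariance thresholding are each defeated by a tailored adversary [dKNS20, Appendix C]. That paper also introduces a polynomial estimator and a fast spectral algorithm, SVD-$t$. The latter survives one family of adversaries but is not expected to survive all. This leaves a question:

> *Can a better polynomial, or a better matrix for power iteration, be as resilient as a certifying algorithm?*

**Polynomials versus semidefinite programs.** Semidefinite programs are known to be robust in several models where particular spectral algorithms are not [FK01, MPW16]. On the other hand, for many planted problems with a product null distribution, spectral methods on low-degree matrices are as powerful as sum-of-squares [HKP+17]. The low-degree lower bounds of [dKNS20, DHPT25] use a Gaussian null and serve as evidence against all efficient algorithms. They do not reach the regimes where certifying algorithms succeed.

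Easy problems with small low-degree advantage have been found recently [BHJK25, JV26]; see also [CL26]. The closest to our construction is the second example of [BHJK25], which hides a tiny positive eigenvalue next to a wide negative spectrum. We also exploit a wide range of scales. Here, however, the signal and noise are prescribed, and we control only a small perturbation. Moreover, a bound on the advantage does not in general rule out thresholding a polynomial. Lower bounds against such threshold tests were first obtained in [DKLP25], for non-Gaussian component analysis with a Gaussian null.

### 1.1 Results

We use a special case of the model of [dKNS20], in which the adversary never sees the signal.

**Problem 1.1 (Robust sparse PCA).** Let $W\sim N(0,1)^{n\times d}$ and $u_0\sim N(0,\mathrm{Id}_n)$. Let $v_0$ be uniform among vectors with $k$ entries $\pm1/\sqrt k$ and all others zero, and let $S$ be its support. Let $E$ be a random matrix such that $u_0$, $v_0$ and the pair $(W,E)$ are independent. Put
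$$X=\sqrt\beta\,u_0v_0^\top,\qquad Y_0=W+E,\qquad Y=Y_0+X.$$
The goal is to distinguish $Y$ from $Y_0$, or to estimate $v_0$ from $Y$. We call $E$ *oblivious* if it is independent of $W$, and *adaptive* otherwise.

Throughout, $n,d\ge2$, and $D\ge C_0\log(nd)$ is an integer, where $C_0$ is a large absolute constant. Our lower bounds concern polynomial maps $f:\mathbb R^{n\times d}\to\mathbb R^N$ of degree at most $D$, with arbitrary $N$ and arbitrary coefficients. They state that with high probability
$$\|f(Y)-f(Y_0)\|\le\tfrac1D\,\|f(Y_0)\|.\tag{1.1}$$

Table 1 summarizes the resulting picture.

| Method | Perturbation | Succeeds if | Fails if |
|---|---|---|---|
| Basic SDP [dKNS20] | adaptive | $\beta\gtrsim\min\{k/\sqrt n,\ 1+d/n\}$ | |
| SVD with thresholding | none | $\beta\gtrsim\sqrt{d/n}+k/n$ | |
| **Polynomials** (Theorems 1.2, 1.5) | oblivious | $\beta\gtrsim k/\sqrt n$ | $\beta\lesssim k/\sqrt n$ |
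| **Polynomials** (Theorems 1.3, 1.5) | adaptive | $\beta\gtrsim k$ | $\beta\lesssim k$ |

*Table 1: Standard budget, $\beta\ge1$, $k\le d^{1-\Omega(1)}$, $n\gtrsim\log d$ and polylogarithmic degree. Factors polylogarithmic in $nd$ are omitted.*

**One perturbation for all polynomials.** Our main result uses a single explicit distribution.

**Theorem 1.2 (Lower Bound for Oblivious Perturbations).** *Let $\varepsilon>0$ and $\alpha=\min\{1,\,2\log(d/k)/\log d\}$. Suppose that*
$$\beta\le D^{-70}\Big(\frac{k}{\sqrt n}\Big)^{\alpha}\big(k\varepsilon^2\big)^{1-\alpha}.$$
*The oblivious perturbation $E$ of Definition 4.1 satisfies $\|E\|_\infty\le\varepsilon$ with probability at least $1-e^{-D}$, and has the following properties.*

1. *Every polynomial map $f$ of degree at most $D$ satisfies (1.1) with probability $1-O(1/D)$. For each $i\in[d]$, this also holds conditionally on $i\in S$.*
2. *Every real polynomial $f$ of degree at most $D$ satisfies $(\mathbb Ef(Y)-\mathbb Ef(Y_0))^2\le4D^{-4}\operatorname{Var}f(Y_0)$.*

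The second property says that the low-degree $\chi^2$-divergence used in [dKNS20] vanishes. For the first, we may replace $E$ by zero whenever it exceeds the budget. At the standard budget and for $k\le d^{1-\Omega(1)}$, the hypothesis becomes $\beta\le k/(\sqrt n\,D^{O(1)})$.

**Adaptive perturbations.** An adversary that knows $f$ and $W$ can do much more.

**Theorem 1.3 (Lower Bound for Adaptive Perturbations).** *Let $\varepsilon>0$, $\kappa=\log k/\log d$ and $D\le d$. Suppose that*
$$\beta\le D^{-20}\,k\,\varepsilon^{1+\kappa}.$$
*For every polynomial map $f$ of degree at most $D$, there is a perturbation as in Problem 1.1, with $\|E\|_\infty\le\varepsilon$, such that (1.1) holds with probability $1-O(1/D)$.*

At the standard budget and for $k\le d^{1-\Omega(1)}$, the hypothesis becomes $\beta\le k/D^{O(1)}$. So a resilient polynomial needs the individual entries of the signal to be almost as large as those of the noise.

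**Algorithms that are ruled out.** Inequality (1.1) is invariant under rescaling and needs no moment assumptions. It therefore covers the usual ways of turning polynomials into algorithms.

**Corollary 1.4 (Polynomial Methods Are Fragile).** *The following hold under either theorem, for polynomials of degree at most $D$. In the case of Theorem 1.3, the perturbation depends on the polynomial.*

1. *(Tests.) For real $f$, $\ |\mathbb P(f(Y)>0)-\mathbb P(f(Y_0)>0)|\le O(1/D)$.*
2. *(Estimators.) For non-zero $f$ with values in $\mathbb R^d$, $\ \mathbb E\big[|\langle f(Y),v_0\rangle|/\|f(Y)\|\big]\le d^{-1/2}+O(1/D)$. The same holds for matrix-valued estimators of $v_0v_0^\top$.*
3. *(Spectral norms.) Let $M$ be an $N\times N$ matrix of polynomials of degree at most $D/(2q)$, with $q\in\mathbb N$. With probability $1-O(1/D)$, the spectral norms of $M(Y)$ and $M(Y_0)$ are within a factor $(2N)^{1/(2q)}$ of each other.*

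*Under Theorem 1.2 we also have:*

4. *(Coordinate selection.) Given polynomials $f_1,\dots,f_d$, let $\hat S$ be either the indices of the $\ell$ largest values $f_i(Y)$, or the set $\{i:f_i(Y)>0\}$. Then $\mathbb E|\hat S\cap S|/k\le\mathbb E|\hat S|/d+O(D^{-1/2})$.*

The last item says that the selected set is essentially no better than a random one. The perturbation in Theorem 1.2 is fixed, so that theorem also covers randomized algorithms, by conditioning on their coins. Examples are diagonal thresholding, the color-coding estimator of [dKNS20], and SVD with thresholding and SVD-$t$ implemented by power iteration.

**Matching upper bounds.** Both lower bounds are tight at the standard budget.

**Theorem 1.5 (Resilient Polynomials).** *There are constants $c,C>0$ and a polynomial map $f$ of degree $O(\log^3d)$ with the following property. Let $n\ge C\log d$ and $\|E\|_\infty\le c\sqrt{\beta/k}$. Suppose that either $\beta\ge k$, or $E$ is oblivious and $\beta\ge Ck\sqrt{\log(d)/n}$. Then with probability $1-O(1/d)$,*
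$$\|f(Y)-v_0v_0^\top\|\le1/d\qquad\text{and}\qquad\|f(Y_0)\|\le1/d.$$

**Separation from the basic SDP.** The gap is already visible for square matrices and constant signal strength.

**Corollary 1.6.** *Let $n=d\to\infty$ and $k=d^{3/4}$. Let $\beta$ be a large constant and $\varepsilon$ the standard budget. There is an oblivious perturbation for which the conclusions of Theorem 1.2 hold with $D=\lceil d^{0.001}\rceil$, while the basic SDP distinguishes $Y$ from $Y_0$ and recovers $v_0$.*

In this example, plain PCA tolerates $\varepsilon=d^{-1/2}$, because $\|E\|_{\rm op}\le\varepsilon d$. Theorem 1.2 applies as soon as $\varepsilon\ge\beta D^{70}d^{-1/2}$. Thus no polynomial of polylogarithmic degree is more resilient than PCA by more than a polylogarithmic factor. The SDP tolerates $\varepsilon\asymp d^{-3/8}$.

**Remark 1.7 (Scope).** These are lower bounds on degree. They do not cover exact eigendecompositions without a spectral gap, or non-polynomial intermediate steps such as that of covariance thresholding. The law of $Y_0$ is not a product measure, so there is no conflict with the low-degree conjecture of [Hop18] or with [dKNS20, Theorem 1.3]. We have not optimized the exponents $70$ and $20$, and we claim tightness only in the cases described above.

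### Outline and Notation

Section 2 explains the ideas, and Section 3 collects tools. Sections 4 and 5 prove Theorems 1.2 and 1.3. Section 6 proves the remaining statements.

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\|\cdot\|_\infty$ for the largest absolute entry. For a random element $\xi$ of a normed space, $\|\xi\|_{L^q}=(\mathbb E\|\xi\|^q)^{1/q}$. The tensor of all $s$-th partial derivatives of $f$ is $\nabla^sf$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Techniques

This section is informal and is not used in the proofs.

### 2.1 Every statistic is hidden by the noise or by a decoy

Consider a statistic that sums, over all choices of $\ell$ columns, a product of $t$ inner products between them. It has three contributions:

- the signal gives about $k^\ell(\beta n/k)^t$;
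- the noise gives fluctuations of about $(\sqrt d)^\ell(\sqrt n)^t$;
- a dense rank-one perturbation with entries of size $\varepsilon$, which we call a *decoy*, gives about $d^\ell(\varepsilon^2n)^t$.

When $t/\ell$ is small the decoy hides the signal, and when it is large the noise does. For $k\ge\sqrt d$ we have $k=(\sqrt d)^\alpha d^{1-\alpha}$. The hypothesis of Theorem 1.2 then places the signal below a weighted geometric mean of the other two terms, for all $\ell$ and $t$ at once.

### 2.2 Preventing cancellations

A polynomial could combine statistics so that the decoy cancels. We prevent this in two ways. First, the distribution of the decoy's entries is itself random, so that its cumulants satisfy no low-degree identity. Second, we add many independent decoys with Gaussian amplitudes. One of these amplitudes is nearly zero, and this lets us bound the derivatives of $f$ in the direction of a *fresh* decoy by the value of $f$ itself.

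### 2.3 Using the noise against the algorithm

An adaptive adversary can mix a few columns of $W$. This creates covariances of size $\varepsilon$, whereas an added decoy creates only $\varepsilon^2$. It can therefore imitate strong spikes on very few coordinates as well as weak spikes on many. We choose $E$ to make $\|f\|$ as large as possible, so that neither kind of spike can increase it much. Interpolation in the support size then controls the true spike.

## 3 Preliminaries

**Fact 3.1 ([CW01, Theorem 8]).** *Let $x$ be a log-concave random vector, and let $p$ be a polynomial of degree at most $s$, where $s\ge1$, with values in a finite-dimensional normed space. If $\mathbb P(\|p(x)\|\le b)\ge1/2$, then $\|p(x)\|_{L^4}\le(Cs)^sb$.*

**Fact 3.2 (Markov and Chebyshev).** *Let $p$ be a real univariate polynomial of degree at most $D$.*

1. *If $|p|\le1$ on $[0,L]$, its coefficient of degree $t$ is at most $(2D^2/L)^t$ in absolute value.*
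2. *If $|p|\le1$ on $[-1,1]$, then $|p(1+\delta)|\le e^{D\sqrt{2\delta}}$ for $\delta\ge0$.*

The next fact follows by expanding in the orthonormal Hermite basis. The univariate basis elements have absolute value at most $1$ at the origin.

**Fact 3.3.** *Let $p$ be a real polynomial of degree at most $D$, and let $x$ be standard Gaussian. Then $\mathbb E\|\nabla^sp(x)\|^2\le D^s\,\mathbb Ep(x)^2$, and every top-degree coefficient of $p$ is at most $\|p(x)\|_{L^2}$ in absolute value. In one variable, $p(0)^2\le(D+1)\mathbb Ep(x)^2$.*

Polynomials vary slowly around a typical Gaussian point. This principle and the rotation argument behind it come from [Kan11], and were developed in [OST20, KM22]. We need it for arbitrary norms, so we include a proof.

**Lemma 3.4.** *Let $F$ be a polynomial of degree at most $D$ with values in a finite-dimensional normed space. For independent standard Gaussian vectors $x,y$, expand*
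$$F(x\cos\phi+y\sin\phi)=\sum_{s\ge0}F_s(x,y)\,\phi^s.$$
*For every $K\ge1$, with probability at least $1-CD^5/K$ over $x$,*
$$\|F_s(x,y)\|_{L^4(y)}\le K^s\|F(x)\|\qquad\text{for all }s\ge1.$$

*Proof.* Fix $0<\eta<1$ and let $\phi$ be uniform in $[0,2\pi)$. A non-zero real trigonometric polynomial $q$ of degree at most $D$ is a constant multiple of $e^{-iD\phi}\prod_l(e^{i\phi}-w_l)$, with at most $2D$ factors. With probability at least $1-2D\eta$, every factor has modulus at least $\eta$. In that case, for complex $h$ with $|h|\le\eta/(10D)$,
$$|q(\phi+h)|\le e^{D|h|}(1+2|h|/\eta)^{2D}|q(\phi)|\le2|q(\phi)|.$$
Cauchy's estimate gives $|q^{(s)}(\phi)|/s!\le2(10D/\eta)^s|q(\phi)|$.

If $q$ is vector-valued, its values span a space of dimension at most $3D$. An Auerbach basis of that space gives coordinates with $\max_j|q_j|\le\|q\|\le\sum_j|q_j|$. By a union bound, with probability at least $1-6D^2\eta$,
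$$\|q^{(s)}(\phi)\|/s!\le(60D^2/\eta)^s\|q(\phi)\|\qquad\text{for all }s\ge1.$$

Take $q(\phi)=F(x\cos\phi+y\sin\phi)$. Rotating the pair $(x,y)$ preserves its law. Hence $\|F_s(x,y)\|\le(60D^2/\eta)^s\|F(x)\|$ for all $s\ge1$, with the same probability. For $x$ outside a set of measure $12D^2\eta$, this holds with probability at least $1/2$ over $y$. The degree of $F_s$ in $y$ is at most $\min\{s,D\}$, so Fact 3.1 bounds its $L^4$ norm by $(CD^3/\eta)^s\|F(x)\|$. Choose $\eta=CD^3/K$; if this is at least $1$, the claim is vacuous. ∎

**Corollary 3.5.** *Let $f$ be a real polynomial of degree at most $D$, and let $x$ be standard Gaussian. With probability at least $1-CD^6/K$, we have $\|\nabla^sf(x)\|\le K^s|f(x)|$ for all $s$.*

*Proof.* Apply Lemma 3.4 to $F=\nabla^jf$ for each $j<D$, and note that $\|F_1(x,y)\|_{L^2(y)}=\|\nabla^{j+1}f(x)\|$. ∎

## 4 Polynomials Are Fragile under Oblivious Perturbations

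This section proves Theorem 1.2. Throughout it we set
$$r=D^2,\qquad K=D^8,\qquad m=D^9,\qquad\sigma=\varepsilon/D^{14}.$$

**Definition 4.1 (Adversarial matrix).** A *decoy* is a random matrix $Z=g\,(\Xi a)^\top$, where $g\sim N(0,\mathrm{Id}_n)$, $a\sim N(0,\mathrm{Id}_r)$ and $\Xi\sim\mathrm{Unif}([-1,1]^{d\times r})$ are independent. Take decoys $Z_1,\dots,Z_m$ and standard Gaussians $\theta_1,\dots,\theta_m$, independent of each other and of $(W,u_0,v_0)$, and let
$$E=\sigma\sum_{j=1}^m\theta_jZ_j.$$

If all Gaussian variables in this definition have absolute value at most $D$, then $\|E\|_\infty\le\sigma mrD^3=\varepsilon$. This fails with probability at most $2m(n+r+1)e^{-D^2/2}\le e^{-D}$.

### 4.1 Interpolating between the noise and a decoy

Call a homogeneous polynomial $P(M)=\langle T,M^{\otimes s}\rangle$ on $\mathbb R^{n\times d}$ *$(A,B)$-bounded* if
$$\|T\|\le A^s\qquad\text{and}\qquad\mathbb P\big(|P(Z)|\le B^s\big)\ge\tfrac12\ \text{ for a decoy }Z.$$

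**Lemma 4.2.** *Let $x\in\{0,\pm1\}^d$ have independent symmetric entries with $\mathbb P(x_i\ne0)=k/d$, and let $u\sim N(0,\mathrm{Id}_n)$ be independent of $x$. If $P$ is $(A,B)$-bounded of degree $1\le s\le2r$, then*
$$|\mathbb EP(ux^\top)|\le\big(Cs^5(n^{1/4}A)^\alpha B^{1-\alpha}\big)^s.$$

*Proof.* For odd $s$ the expectation is zero, so let $s=2t$. For a partition $\mathcal P$ of $[s]$, let $\mathbf 1_{\mathcal P}\in(\mathbb R^d)^{\otimes s}$ be the indicator of the index tuples that are constant on each block.

Let $z$ be any vector independent of $u$ with i.i.d. bounded symmetric entries, and write $\mathrm{cum}_j(z)$ for the $j$-th cumulant of an entry. The moment-cumulant formula gives
$$\mathbb Ez^{\otimes s}=\sum_{\mathcal P}\mathbf 1_{\mathcal P}\prod_{I\in\mathcal P}\mathrm{cum}_{|I|}(z),$$
and only partitions with even blocks contribute. Grouping them by block sizes,
$$\mathbb EP(uz^\top)=\sum_{\nu\vdash t}b_\nu\prod_{l=1}^{\ell(\nu)}\mathrm{cum}_{2\nu_l}(z),\qquad b_\nu=\sum_{\mathcal P\text{ of type }2\nu}\big\langle T,\ \mathbb Eu^{\otimes s}\otimes\mathbf 1_{\mathcal P}\big\rangle.\tag{4.1}$$
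Here $\ell(\nu)$ is the number of parts of $\nu$. The coefficients $b_\nu$ do not depend on the law of $z$. We bound them in two ways.

*The bound from $A$.* By Wick's formula, $\mathbb Eu^{\otimes s}$ is a sum of at most $s^{s/2}$ tensors of norm $n^{s/4}$. Also $\|\mathbf 1_{\mathcal P}\|=d^{|\mathcal P|/2}$, and there are at most $s^s$ partitions. Therefore
$$\sum_\nu|b_\nu|\,d^{-\ell(\nu)/2}\le(s^{3/2}n^{1/4}A)^s.\tag{4.2}$$

*The bound from $B$.* Given $a$, the vector $\Xi a$ has i.i.d. entries. Their cumulant of order $2j$ is $\omega_jp_j(a)$, where $p_j(a)=\sum_ia_i^{2j}$ and $\omega_j$ is the corresponding cumulant of $\mathrm{Unif}[-1,1]$. The product formula for $\sinh(\lambda)/\lambda$ gives
$$|\omega_j|=\frac{(2j)!\,\zeta(2j)}{j\,\pi^{2j}}\ge\pi^{-2j}.$$
Write $\omega_\nu=\prod_l\omega_{\nu_l}$ and $p_\nu=\prod_lp_{\nu_l}$. By (4.1),
$$Q(a):=\mathbb E[P(Z)\mid a]=\sum_{\nu\vdash t}b_\nu\,\omega_\nu\,p_\nu(a).$$
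Now $P(Z)$ has degree at most $3s$ in the log-concave vector $(g,\Xi,a)$. Fact 3.1 and Jensen's inequality give $\|Q\|_{L^2}\le(Cs^3B)^s$. As $Q$ is homogeneous, Fact 3.3 gives the same bound for each of its monomial coefficients.

Since $Q$ is symmetric in $a_1^2,\dots,a_r^2$, it is a combination of the at most $2^t$ sums
$$\sum_{i_1,\dots,i_\ell\text{ distinct}}a_{i_1}^{2\mu_1}\cdots a_{i_\ell}^{2\mu_\ell},\qquad\mu\vdash t,$$
with coefficients at most $(Cs^3B)^s$ in absolute value. The indicator that $i_1,\dots,i_\ell$ are distinct equals $\det(\mathbf 1[i_l=i_{l'}])_{l,l'}$. Expanding this determinant writes each such sum as a signed sum of at most $t!$ products $p_\nu$. The $p_\nu$ with $\nu\vdash t$ are linearly independent because $r\ge t$. Comparing coefficients,
$$\sum_\nu|b_\nu|\le\pi^s\,2^t\,t!\,(Cs^3B)^s\le(Cs^4B)^s.\tag{4.3}$$

*Combining the bounds.* All moments of $x_1$ of positive order are at most $k/d\le d^{-\alpha/2}$ in absolute value. Expressing cumulants through moments gives $|\mathrm{cum}_j(x)|\le j^jd^{-\alpha/2}$. By (4.1) and Hölder's inequality,
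$$|\mathbb EP(ux^\top)|\le s^s\sum_\nu|b_\nu|d^{-\alpha\ell(\nu)/2}\le s^s\Big(\sum_\nu|b_\nu|d^{-\ell(\nu)/2}\Big)^{\alpha}\Big(\sum_\nu|b_\nu|\Big)^{1-\alpha}.$$
Substituting (4.2) and (4.3) proves the lemma. ∎

From now on, $\mathcal A$ denotes either the sure event or an event $\{i\in S\}$.

**Corollary 4.3.** *Assume the hypothesis of Theorem 1.2. If $P$ is $(K,2K/\sigma)$-bounded of degree $1\le s\le D$, then $\mathbb E[\,|P(X)|\mid\mathcal A]\le D^{-2s}$.*

*Proof.* The polynomial $P^{2D}$ is also $(K,2K/\sigma)$-bounded, and its degree is at most $2r$. Applying Lemma 4.2 to it gives
$$\big\|P(\sqrt{\beta/k}\,ux^\top)\big\|_{L^{2D}}\le\big(CD^{32}\sqrt{\beta/k}\;n^{\alpha/4}\varepsilon^{\alpha-1}\big)^s\le(CD^{-3})^s.$$
The law of $\sqrt k\,v_0$ given $\mathcal A$ is the law of $x$ conditioned on having exactly $k$ non-zero entries, and possibly on $x_i\ne0$. Since $k$ is a mode of $\mathrm{Bin}(d,k/d)$, this event has probability at least $1/(2d^2)$. Conditioning therefore increases the $L^{2D}$ norm by a factor of at most $(2d^2)^{1/(2D)}\le2$. ∎

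### 4.2 Derivatives in the direction of a fresh decoy

**Lemma 4.4.** *Let $f$ be a real polynomial of degree at most $D$, and let $Z_0$ be a decoy independent of $Y_0$. With probability $1-O(1/D)$,*
$$|\langle\nabla^sf(Y_0),Z_0^{\otimes s}\rangle|\le2(K/\sigma)^s|f(Y_0)|\qquad\text{for all }s\ge1.$$

*Proof.* Introduce another independent standard Gaussian $\theta_0$, and let
$$F(\theta_0,\dots,\theta_m)=f\Big(W+\sigma\sum_{j=0}^m\theta_jZ_j\Big),\qquad h(\tau)=f(Y_0+\tau\sigma Z_0).\tag{4.4}$$
Let $\mathcal B$ be the event that $\|\nabla^sF(\theta)\|>K^s|F(\theta)|$ for some $s$. Corollary 3.5, applied conditionally on $W$ and the decoys, gives $\mathbb P(\mathcal B)\le CD^{-2}$.

Let $L$ be the number of indices $j$ with $|\theta_j|\le1/(4K)$. It is binomial with mean at least $m/(8K)\ge1$, so $\mathbb EL^2\le2(\mathbb EL)^2$. The event $\mathcal B$ is invariant under permutations of the pairs $(\theta_j,Z_j)$. Hence, by Cauchy–Schwarz,
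$$\mathbb P\Big(\mathcal B\ \Big|\ |\theta_0|\le\tfrac1{4K}\Big)=\frac{\mathbb E[L\mathbf 1_{\mathcal B}]}{\mathbb EL}\le\sqrt{2\,\mathbb P(\mathcal B)}\le\frac CD.$$

Suppose that $|\theta_0|\le1/(4K)$ and $\mathcal B$ fails. Then $|h^{(s)}(\theta_0)|\le K^s|h(\theta_0)|$ for all $s$. Taylor expansion around $\theta_0$ gives
$$|h^{(s)}(0)|\le e^{1/4}K^s|h(\theta_0)|,\qquad|h(0)|\ge(2-e^{1/4})|h(\theta_0)|.$$
So $|h^{(s)}(0)|\le2K^s|h(0)|$, which is the claimed inequality. This inequality does not involve $\theta_0$, so conditioning on $\theta_0$ did not change its probability. ∎

### 4.3 Proof of Theorem 1.2

*Part 1.* First let $f$ be real and non-zero, so that $f(Y_0)\ne0$ almost surely. Define
$$P_s(M)=\langle\nabla^sf(Y_0),M^{\otimes s}\rangle/f(Y_0).$$
With probability $1-O(1/D)$ over $Y_0$, every $P_s$ is $(K,2K/\sigma)$-bounded. The first condition follows from Corollary 3.5, applied to $W\mapsto f(W+E)$ for fixed $E$. The second follows from Lemma 4.4 and Markov's inequality.

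Fix such a $Y_0$. It is independent of $X$, so Taylor's formula and Corollary 4.3 give
$$\mathbb E\Big[\,\Big|\frac{f(Y)}{f(Y_0)}-1\Big|\ \Big|\ Y_0,\mathcal A\Big]\le\sum_{s=1}^D\frac{D^{-2s}}{s!}\le2D^{-2}.$$
Markov's inequality now yields (1.1) with probability $1-O(1/D)$.

For vector-valued $f$, apply this to $\langle\xi,f\rangle$ with an independent standard Gaussian $\xi$. If $\|w\|>\|w'\|$, then $\langle\xi,w-w'\rangle$ and $\langle\xi,w+w'\rangle$ are positively correlated. Hence $|\langle\xi,w\rangle|>|\langle\xi,w'\rangle|$ with probability at least $1/2$. Taking $w=D(f(Y)-f(Y_0))$ and $w'=f(Y_0)$ shows that the failure probability at most doubles.

*Part 2.* We may assume that $\mathbb Ef(Y_0)=0$ and $\mathbb Ef(Y_0)^2=1$. This time let $P_s(M)=\langle\mathbb E\nabla^sf(Y_0),M^{\otimes s}\rangle$. By Fact 3.3, its tensor has norm at most $D^{s/2}\le K^s$.

Take $F$ and $h$ from (4.4), and let $\bar F=\mathbb E_{\theta_0}F$. The Gaussian Poincaré inequality, exchangeability and Fact 3.3 give
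$$\|F-\bar F\|_{L^2}^2\le\|\partial_{\theta_0}F\|_{L^2}^2\le\frac D{m+1}\|F\|_{L^2}^2,\qquad\|h(0)-\bar F\|_{L^2}^2\le(D+1)\|F-\bar F\|_{L^2}^2.$$
So $\|F-h(0)\|_{L^2}\le\frac12\|F\|_{L^2}$. Since $h(0)=f(Y_0)$, we get $\|F\|_{L^2}\le2$. By Jensen's inequality and Fact 3.3,
$$\sigma^s\|P_s(Z_0)\|_{L^2}\le\|h^{(s)}(0)\|_{L^2}\le2\sqrt{D+1}\,D^{s/2}\le K^s.$$
By Markov's inequality, $P_s$ is $(K,2K/\sigma)$-bounded. Corollary 4.3 gives $|\mathbb Ef(Y)|\le\sum_{s\ge1}\mathbb E|P_s(X)|\le2D^{-2}$. ∎

## 5 Polynomials Are Fragile under Adaptive Perturbations

This section proves Theorem 1.3. The final step follows the symmetrization method of [MP69, NS94]. We may assume that $f\ne0$.

### 5.1 The adversary

Equip the polynomial maps $\mathbb R^{n\times d}\to\mathbb R^N$ of degree at most $D$ with the norm
$$\|h\|_*=\max_{\|M\|_\infty\le\varepsilon}\|h(M)\|.$$
Then $F(M)=f(M+\cdot\,)$ is a polynomial of degree at most $D$ with values in this normed space.

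Write $W=W_1\cos\phi+W_2\sin\phi$, where $\phi=D^{-8}$ and $W_1,W_2$ are independent standard Gaussian matrices. An adversary who sees $W$ can sample $W_1$ from its conditional law.

**Definition 5.1 (Adversarial matrix).** Let $E$ be the lexicographically first maximizer of $\|f(W_1+E)\|$ subject to $\|E\|_\infty\le\varepsilon$. Put $y=f(W_1+E)$, so that $\|y\|=\|F(W_1)\|_*>0$.

By Lemma 3.4 with $K=D^6$, with probability $1-O(1/D)$ over $W_1$,
$$\big(\mathbb E_{W_2}\|F(W)-F(W_1)\|_*^4\big)^{1/4}\le\sum_{s\ge1}D^{-2s}\|y\|\le2D^{-2}\|y\|.\tag{5.1}$$
Fix such a $W_1$. This also fixes $E$ and $y$.

For an integer $0\le J\le d$, let $x_J$ be uniform among the vectors in $\{0,\pm1\}^d$ with $J$ non-zero entries. For $\gamma\ge0$ define
$$\Psi(J,\gamma)=\mathbb E\,\|f(W+E+\sqrt\gamma\,u_0x_J^\top)-y\|^2\big/\|y\|^2,$$
where the expectation is over the independent variables $W_2,u_0,x_J$. By (5.1), $\Psi(J,0)\le4D^{-4}$. We need a similar bound on $\Psi(k,\beta/k)$.

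### 5.2 Spikes that the adversary can imitate

**Lemma 5.2.** *We have $\Psi(J,\gamma)\le C$ in both of the following cases:*

1. *$J\le D$ and $\gamma\le\varepsilon D^{-13}$;*
2. *$J\le d$ and $\gamma\le\varepsilon^2D^{-13}$.*

*Proof.* The case $J=0$ follows from (5.1). Let $J\ge1$, fix $x=x_J$, and put $\tau=\sin\phi\ge D^{-8}/2$. The matrix $\tau W_2+\sqrt\gamma\,u_0x^\top$ has independent rows with law $N(0,\tau^2\mathrm{Id}+\gamma xx^\top)$. So does $\tau W_2+E'$, where
$$E'=\frac\lambda J\,W_2xx^\top,\qquad\lambda=\sqrt{\tau^2+\gamma J}-\tau.$$
We may therefore replace the spike by $E'$ in the definition of $\Psi$.

Let $g=W_2x/\sqrt J\sim N(0,\mathrm{Id}_n)$. In both cases,
$$\|E'\|_\infty=\frac\lambda{\sqrt J}\|g\|_\infty\le\min\Big\{\frac{\gamma\sqrt J}{2\tau},\ \sqrt\gamma\Big\}\|g\|_\infty\le\varepsilon D^{-4}\|g\|_\infty.$$
Thus $\|E+E'\|_\infty\le(1+\delta)\varepsilon$ with $\delta=D^{-4}\|g\|_\infty$. Apply Fact 3.2(2) to every unit linear functional of $z\mapsto f\big(W+z(E+E')/(1+\delta)\big)$. This gives
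$$\|f(W+E+E')\|\le e^{\sqrt{2\|g\|_\infty}/D}\,\|F(W)\|_*.$$
By (5.1), the second factor has $L^4$ norm at most $2\|y\|$. For the first, the inequality $4\sqrt{2b}\le8+b$ and Jensen's inequality give
$$\mathbb Ee^{4\sqrt{2\|g\|_\infty}/D}\le e^{8/D}\big(\mathbb Ee^{\|g\|_\infty}\big)^{1/D}\le e^{8/D}(4n)^{1/D}\le C.$$
The lemma follows by Cauchy–Schwarz. ∎

### 5.3 Proof of Theorem 1.3

The function $M\mapsto\mathbb E_{W_2}\|f(W+E+M)-y\|^2$ is a polynomial of degree at most $2D$. A monomial in $x_J$ has mean zero unless all its exponents are even. If they are even and the total degree is $2t$, the monomial involves $\ell\le t$ coordinates and has mean $\binom J\ell/\binom d\ell$. Consequently
$$\Psi(J,\gamma)=\sum_{t=0}^D\psi_t(J)\,\gamma^t,$$
where $\psi_t$ is a polynomial of degree at most $t$. By Lemma 5.2 and Fact 3.2(1), for integers $J\ge0$,
$$|\psi_t(J)|\le C(2D^{15}/\varepsilon)^t\ \text{ if }J\le D,\qquad|\psi_t(J)|\le C(2D^{15}/\varepsilon^2)^t\ \text{ if }J\le d.$$

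Fix $t\ge1$ and write $\psi_t(J)=\sum_{\ell\le t}b_\ell J^\ell$. Lagrange interpolation at the nodes $0,H,\dots,tH$ gives
$$\sum_\ell|b_\ell|H^\ell\le\sum_{j=0}^t\frac{(t+1)!}{j!\,(t-j)!}\,|\psi_t(jH)|\le4^t\max_{j\le t}|\psi_t(jH)|.$$
Taking $H=1$ and then $H=\lfloor d/t\rfloor\ge d/(2D)$, we obtain
$$\sum_\ell|b_\ell|\le C(8D^{15}/\varepsilon)^t,\qquad\sum_\ell|b_\ell|d^\ell\le C(16D^{16}/\varepsilon^2)^t.$$
Since $k=d^\kappa$, Hölder's inequality yields
$$|\psi_t(k)|\le\Big(\sum_\ell|b_\ell|\Big)^{1-\kappa}\Big(\sum_\ell|b_\ell|d^\ell\Big)^{\kappa}\le C\big(16D^{16}/\varepsilon^{1+\kappa}\big)^t.$$
By the hypothesis on $\beta$,
$$\Psi(k,\beta/k)\le4D^{-4}+C\sum_{t\ge1}(16D^{-4})^t\le CD^{-4}.$$

By Markov's inequality, with conditional probability $1-O(D^{-2})$, both $f(Y)$ and $f(Y_0)$ lie within distance $\|y\|/(3D)$ of $y$. This implies (1.1). ∎

## 6 Consequences and Matching Algorithms

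### 6.1 Tests, estimators and coordinate selection

*Proof of Corollary 1.4.* For real $f$, (1.1) implies that $f(Y)$ and $f(Y_0)$ have the same sign. This proves item 1.

For item 2, (1.1) implies that the normalizations of $f(Y)$ and $f(Y_0)$ are within distance $2/D$. The latter is independent of $v_0$. For a fixed unit vector $w$ we have $\mathbb E\langle w,v_0\rangle^2=1/d$. For a fixed matrix $M$ with $\|M\|=1$ we have $\mathbb E(v_0^\top Mv_0)^2\le\mathbb E\|Mv_0\|^2=1/d$.

For item 3, apply (1.1) to $f=\operatorname{Tr}\big((M^\top M)^q\big)$, which lies between $\|M\|_{\rm op}^{2q}$ and $N\|M\|_{\rm op}^{2q}$.

For item 4, note that
$$\frac{\mathbb E|\hat S\cap S|}k=\frac1d\sum_i\mathbb P(i\in\hat S\mid i\in S).$$
Under the threshold rule, both $\mathbb P(i\in\hat S\mid i\in S)$ and $\mathbb P(i\in\hat S)$ are within $O(1/D)$ of $\mathbb P(f_i(Y_0)>0)$.

Under the top-$\ell$ rule, break ties by index. The rank of $i$ is then determined by the signs of the polynomials $f_j-f_i$. Given $i\in S$, the expected number of these signs that differ between $Y$ and $Y_0$ is $O(d/D)$. Hence
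$$\mathbb P(i\in\hat S\mid i\in S)\le\mathbb P\big(i\text{ has rank at most }\ell+d/\sqrt D\text{ at }Y_0\big)+O(D^{-1/2}).$$
Averaging over $i$ finishes the proof. ∎

### 6.2 A resilient polynomial at the threshold

*Proof of Theorem 1.5.* Put $\lambda=\sqrt{\beta/k}$ and $x=\sqrt k\,v_0$. The case of $Y_0$ is the same with $x=0$. Let $G=(Y^\top Y-n\,\mathrm{Id})/(n\lambda^2)$. By Gaussian and $\chi^2$ tail bounds and Cauchy–Schwarz, the following hold with probability $1-O(1/d)$.

- The entries of $(W+X)^\top(W+X)-n\,\mathrm{Id}-n\lambda^2xx^\top$ are $O((1+\lambda^2)\sqrt{n\log d})$.
- The entries of $E^\top E$ and $E^\top X$ are $O(c\lambda^2n)$.
- The entries of $E^\top W$ are $O(c\lambda n)$. If $E$ is oblivious, they are $O(c\lambda\sqrt{n\log d})$.

Under either hypothesis, a suitable choice of $c$ and $C$ gives $\|G-xx^\top\|_\infty\le1/20$.

Let $R(z)=(5z^3-3z^5)/2$. It fixes $0$ and $\pm1$, and $R'(z)=\frac{15}2z^2(1-z^2)$. It follows that $|R(z)-b|\le10|z-b|^2$ whenever $b\in\{0,\pm1\}$ and $|z-b|\le1/20$. After $j$ iterations of $R$, the error is at most $2^{-2^j}$.

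Take $j=\lceil\log_2(2\log_2d)\rceil$. Let $f$ apply $R$ to each entry of $G$ a total of $j$ times, and then divide by $k$. Every entry of the result has error at most $d^{-2}$, and the degree is $2\cdot5^j=O(\log^3d)$. ∎

### 6.3 The basic SDP solves the hard instance

*Proof of Corollary 1.6.* Here $\alpha=1/2$, and the hypothesis of Theorem 1.2 reads $\beta\le D^{-70}c\sqrt\beta\,d^{1/8}$. It holds for large $d$. The basic SDP recovers $v_0$ by [dKNS20, Theorem 1.4].

For detection, consider the square root of the SDP value,
$$\mathrm{sdp}(M)=\max\Big\{\|MV^{1/2}\|\ :\ V\succeq0,\ \operatorname{Tr}V=1,\ \sum_{i,j}|V_{ij}|\le k\Big\}.$$
It satisfies the triangle inequality. With probability $1-o(1)$,
$$\mathrm{sdp}(W)\le\|W\|_{\rm op}\le3\sqrt n,\qquad\mathrm{sdp}(E)\le\sqrt{k\|E^\top E\|_\infty}\le c\sqrt{\beta n},\qquad\mathrm{sdp}(X)\ge0.9\sqrt{\beta n},$$
where the last bound uses $V=v_0v_0^\top$. For $c\le0.05$ and $\beta\ge3600$, this gives $\mathrm{sdp}(Y_0)\le0.1\sqrt{\beta n}$ and $\mathrm{sdp}(Y)\ge0.8\sqrt{\beta n}$. ∎
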